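# Conditional Likelihood and Point Identification in Panel Logit Models with Markovian Feedback: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

This note revisits the main result of Shin (2025) on panel logit models with unobserved heterogeneity and individual-specific first-order Markov feedback. Its first part says that conditional likelihood never identifies the covariate coefficient $\beta$, and that it identifies state dependence when $T\ge3$. We prove this part at full strength by one regrouping of the likelihood. Its second part says that $\beta$ is not point-identified for any $T$. This part is false: an explicit ratio of two moments identifies $\beta$ whenever $T\ge3$. We prove directly the cases of non-identification that remain valid, and we extend the counterexample to the dynamic model with any finite covariate support.

**JEL Codes:** C23, C25

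**Keywords:** Dynamic Panel Logit, Markov Feedback, Conditional Likelihood, Moment Conditions, Point Identification.

## 1 Introduction

A past choice can affect a current one directly, through state dependence, or indirectly, by moving a covariate. In a short panel, both channels must be separated from permanent differences between individuals. The task is harder when the response of the covariate also differs between individuals.

One approach conditions on a statistic that removes the individual parameters, as Cox (1958) and Chamberlain (1985) do for the dynamic logit model. Another looks for moment conditions that hold at every value of those parameters (Bonhomme, 2012). With strictly exogenous covariates, Honoré and Weidner (2025) and Dano (2023) obtain such moments where conditioning is unavailable. Browning and Carro (2014) study binary Markov chains with fully heterogeneous transition probabilities.

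Feedback limits both approaches. Bonhomme, Dano and Graham (2023) show that, under unrestricted feedback, a nonzero logit coefficient is not point-identified at regular parameter points, however long the panel. They leave Markovian feedback open, and Bonhomme, Dano and Graham (2025) mention that it might admit informative moments.

The closest work is Shin (2025), who studies time-invariant Markov feedback. The main result there consists of two claims.

- **Claim A** (Shin's Proposition 1). In the dynamic model, conditional likelihood fails to identify $\beta$ for every $T$. It identifies the state dependence parameter $\rho$ for $T\ge3$.
- **Claim B** (Shin's Proposition 2). In the static model with a binary covariate, the full distribution of the data fails to identify $\beta$ at regular parameter points, for every $T$.

This note gives a shorter proof of Claim A in full. Shin's argument derives sufficient statistics, sets up an identification criterion, expresses $\sum_tX_tY_t$ through transition counts, and examines cases for $\rho$. We instead absorb $\beta$ and the nuisance parameters into the edge weights of a walk. One cancellation then gives both sufficiency and the absence of $\beta$.

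Claim B cannot be proved at full strength, because it is false. We show that non-identification holds in its model exactly when $T=1$, or when $T=2$ and $\beta\ne0$. If the feedback may change over time, non-identification does hold for every $T$, for $\beta\neq0$ and almost every feedback process.

Section 2 sets out the model and the negative results. Section 3 gives the counterexample and its extension, and Section 4 concludes. The proofs, in the Appendix, rely on no result from the papers above.

## 2 Failure of Point-identification

### 2.1 Model

We drop the individual index. The data are $(X^{1:T},Y^{0:T})$, where $Y_t\in\{0,1\}$ and $X_t$ lies in a finite set $\mathcal X\subset\mathbb R$ with at least two points. Each individual has an unobserved type $\eta=(\alpha,G)$. Its distribution given the initial condition $(Y_0,X_1)$ is unrestricted. Let $F(u)=e^u/(1+e^u)$.

**Assumption 2.1** (Logit outcome). For $t=1,\dots,T$,
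$$P(Y_t=1\mid X^{1:t},Y^{0:t-1},\eta)=F(\rho Y_{t-1}+\beta X_t+\alpha).$$

**Assumption 2.2** (Time-invariant Markov feedback). For $t=1,\dots,T-1$ and $x'\in\mathcal X$,
$$P(X_{t+1}=x'\mid X^{1:t},Y^{0:t},\eta)=G(x'\mid X_t,Y_t)>0.$$

These assumptions give the likelihood in Claim A. The *static binary model* of Claim B is the case $\mathcal X=\{0,1\}$ with $\rho=0$ known and $Y_0$ omitted. In that model we write $q_x=F(\beta x+\alpha)$.

Regard a path $\omega=(x^{1:T},y^{0:T})$ as a walk on $\mathcal X$ whose *edges* are the triples $(x_t,y_t,x_{t+1})$, $1\le t<T$. Put
$$
R(\omega)=\sum_{t=1}^Ty_{t-1}y_t,\qquad D(y,x)=1+e^{\rho y+\beta x+\alpha},\qquad W(x,y,x')=\frac{e^{y(\alpha+\beta x)}\,G(x'\mid x,y)}{D(y,x')}.
$$
Pairing the logit numerator of period $t$ with the denominator of period $t+1$ gives
$$
P(\omega\mid y_0,x_1,\eta)=e^{\rho R(\omega)}\;\frac{e^{y_T(\alpha+\beta x_T)}}{D(y_0,x_1)}\;\prod_{t=1}^{T-1}W(x_t,y_t,x_{t+1}). \tag{1}
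$$

### 2.2 Failure via Conditional Likelihood

Shin's statistic $\mathbf S$ records $\sum_{t=1}^TY_t$ and the number of times each edge occurs. Fix the initial condition, and let $\mathcal D_s$ be the set of paths with $\mathbf S=s$. A parameter is *identified via conditional likelihood* if the conditional distributions on these sets determine it.

**Proposition 1.** *Under Assumptions 2.1 and 2.2, for every $T$, every initial condition and every $\omega\in\mathcal D_s$,*
$$
P(\omega\mid \mathbf S=s,y_0,x_1,\eta)=\frac{e^{\rho R(\omega)}}{\sum_{\tilde\omega\in\mathcal D_s}e^{\rho R(\tilde\omega)}}. \tag{2}
$$
*Hence $\mathbf S$ is sufficient for $\eta$, and $\beta$ is never identified via conditional likelihood. For every $T\ge3$, $\rho$ is identified via conditional likelihood.*

This contains Claim A. The proof is in the Appendix. Besides (1), it uses two classical facts, both of which also appear in Shin's argument. The start and the edges of a walk determine its end (see Whittle, 1955; Diaconis and Freedman, 1980). Exchanging two adjacent outcomes reveals $\rho$ (Cox, 1958; Chamberlain, 1985).

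**Remark 2.1.** No other conditioning statistic does better. Suppose two paths with the same initial condition have a probability ratio free of $\eta$. Let one entry $G(x'\mid x,y)=\varepsilon$ tend to zero while the others stay bounded away from zero. A path using that edge $k$ times has probability of exact order $\varepsilon^k$, so the two paths have the same edge counts. As $\alpha\to-\infty$, a path has probability of exact order $\exp(\alpha\sum_{t=1}^Ty_t)$, so the outcome sums also agree. Both paths therefore lie in the same $\mathcal D_s$, and their ratio is free of $\beta$.

### 2.3 Failure beyond Conditional Likelihood

Claim B concerns the following version of the static binary model.

**Assumption 2.3** (Finite heterogeneity). Given $X_1=x$, $\alpha$ has unknown probabilities $H_x(\alpha)>0$ on a known finite set $\mathcal A$ with $|\mathcal A|\ge\max\{2,\,3\cdot4^{T-2}\}$. The feedback probabilities are unknown functions of $\alpha$ with values in $(0,1)$.

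Shin's condition $|\mathcal A|\ge2^{2T-1}$ implies this bound. In this subsection only, we let the kernel $G$ depend on $t$. For $T\le2$ this changes nothing, because the covariate moves at most once. We take $\beta$ in the interior of its parameter space.

**Proposition 2.** *Consider the static binary model under Assumption 2.3, with Markov feedback that may depend on $t$. Fix $\beta$, $H_0$ and $H_1$. In each case below, every $\tilde\beta$ close enough to $\beta$ generates the same distribution of the data for some admissible nuisance parameters:*

1. *$T=1$;*
2. *$T=2$, $\beta\ne0$, and any feedback process;*
3. *$T\ge3$, $\beta\ne0$, and Lebesgue-almost every feedback process.*

The proof, in the Appendix, solves linear equations one period at a time.

**Remark 2.2.** Bonhomme et al. (2023, Corollary 2) obtain non-identification in case 2 under a regularity assumption, which is not needed here. They also observe that the sign of $\beta$ is identified when $T=2$. Indeed,
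$$E[Y_2-Y_1\mid X_1=0,\eta]=P(X_2=1\mid X_1=0,\eta)\,(q_1-q_0)$$
has the sign of $\beta$. The value $\beta=0$ is therefore identified and must be excluded.

**Remark 2.3.** Shin's Remark 2.4 deduces non-identification under time-varying feedback from Claim B. Case 3 gives an independent proof for almost every feedback process. We do not assert it at every regular point.

## 3 Identification without Additional Assumptions

We return to the time-invariant feedback of Assumption 2.2.

### 3.1 A Binary Covariate and Three Periods

Define
$$
\begin{aligned}
U&=X_2(1-Y_1)Y_2+(1-X_2)X_3(Y_2-Y_1)Y_3,\\
V&=X_2Y_1(1-Y_2)-(1-X_2)X_3(Y_2-Y_1)(1-Y_3).
\end{aligned}
$$

**Proposition 3.** *Consider the static binary model under Assumptions 2.1 and 2.2, with $T\ge3$. For every distribution of $\eta$, we have $E[V\mid X_1=0]>0$ and*
$$
e^\beta=\frac{E[U\mid X_1=0]}{E[V\mid X_1=0]}. \tag{3}
$$
*Given $X_1=1$, the same formula applied to the covariate $1-X_t$ yields $e^{-\beta}$. Thus $\beta$ is point-identified from either initial condition.*

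The proof is in the Appendix. The first terms of $U$ and $V$ form the usual two-period logit comparison, which feedback distorts. The second terms measure the distortion from individuals whose covariate switches one period later. This works because the same kernel governs both switches.

For example, take $\alpha=0$, $e^\beta=3$, $G(1\mid0,0)=1/4$ and $G(1\mid0,1)=3/4$. The means given $X_1=0$ are
$$
\begin{array}{cccc}
&\text{first term}&\text{second term}&\text{total}\\\hline
U:&3/32&3/32&6/32\\
V:&3/32&-1/32&2/32
\end{array}
$$
The first terms have ratio $1$, while the totals have the correct ratio $3$.

Proposition 3 holds at every parameter point, including all those that satisfy Assumption 2.3. Shin calls a point regular if the Jacobian of the path probabilities has locally constant rank there. Such points exist, since any point of maximal rank is one. **Claim B is therefore false for every $T\ge3$.**

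**Remark 3.1.** The gap lies in the proofs of Shin's Lemmas 1 and 2. They take a linear relation among polynomials to involve only polynomials of equal degree, which fails already for $1=g+(1-g)$. The identity $E[U-e^\beta V\mid X_1=0,\eta]=0$ is a linear relation among path probabilities with coefficients that depend on $\beta$. Shin's Lemma 3 asserts that no such relation exists.

### 3.2 Extension

In a long enough panel, identification survives state dependence and a larger covariate support.

**Proposition 4.** *Under Assumptions 2.1 and 2.2, if $T\ge4|\mathcal X|-1$, the distribution of the data given any one initial condition point-identifies $(\rho,\beta)$.*

The proof is in the Appendix. As in Dano (2023), it builds statistics whose conditional means are prescribed functions of the transition probabilities. It uses the cofactor identity that underlies the Markov chain tree theorem. We do not claim that the bound on $T$ is sharp.

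## 4 Conclusion

Under time-invariant Markov feedback, conditional likelihood compares walks made of the same edges, so $\beta$ cancels. Comparisons between different sets of edges still identify $\beta$. Three periods suffice in the static binary model, and for $\beta\neq0$ two do not. The shortest panel that identifies $\beta$ in the dynamic model remains open.

## Appendix: Proofs of Propositions

### Proof of Proposition 1

All paths in $\mathcal D_s$ have the same edges up to order. They also have the same last pair, since
$$x_T=x_1+\sum_{t=1}^{T-1}(x_{t+1}-x_t),\qquad y_T=\sum_{t=1}^Ty_t-\sum_{t=1}^{T-1}y_t .$$
So everything in (1) other than $e^{\rho R(\omega)}$ is a positive constant on $\mathcal D_s$. Normalizing gives (2), which involves neither $\eta$ nor $\beta$.

For $T\ge3$, hold the covariate at $x_1$ and set $y_t=1-y_0$ for $t\ge3$. The choices $(y_1,y_2)=(0,1)$ and $(1,0)$ exchange the first two edges, so they give the same $\mathbf S$. By (2), their probability ratio is $e^{(1-2y_0)\rho}$, which determines $\rho$. ∎

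### Proof of Proposition 2

Treat functions of $\alpha$ as vectors in $\mathbb R^{\mathcal A}$, with pointwise products and the usual inner product. For a history $h=(x_1,y_1,\dots,x_t,y_t)$ ending in $z=(x_t,y_t)$, let
$$w_h(\alpha)=P(h,\alpha\mid X_1=x_1),\qquad g_{t,z}(\alpha)=P(X_{t+1}=1\mid (X_t,Y_t)=z,\alpha).$$
Given the probability of $h$, the probabilities of its four one-period extensions are determined by
$$
\langle w_h,g_{t,z}\rangle,\qquad\langle w_hq_1,g_{t,z}\rangle,\qquad\langle w_hq_0,1-g_{t,z}\rangle. \tag{4}
$$
These are the probabilities of $h$ followed by $X_{t+1}=1$, by $(1,1)$, and by $(0,1)$. Consider the following condition.

> $(*)$ For each $t<T$ and each $z$, the $3\cdot4^{t-1}$ vectors $w_h,\,w_hq_0,\,w_hq_1$, with $h$ of length $t$ ending in $z$, are linearly independent.

*Step 1: $(*)$ implies the conclusion.* Suppose a linear system $Mv=c$ depends continuously on $\tilde\beta$, and at $\tilde\beta=\beta$ it has full row rank and a solution $v_0$. Then
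$$v_0+M^\top(MM^\top)^{-1}(c-Mv_0)$$
is a solution for nearby $\tilde\beta$. It is continuous in $\tilde\beta$ and equals $v_0$ at $\beta$.

Let tildes denote quantities under $\tilde\beta$. First apply this fact, for each $x$, to
$$\langle1,\tilde H_x\rangle=1,\qquad\langle\tilde q_x,\tilde H_x\rangle=\langle q_x,H_x\rangle .$$
The rows are independent because $|\mathcal A|\ge2$. This matches the first period.

Now suppose that $t<T$ periods are matched, with $\tilde w_h$ continuous in $\tilde\beta$ and equal to $w_h$ at $\beta$. For each $z$, require the quantities (4) to keep their true values for all $h$ ending in $z$. This is a linear system in $\tilde g_{t,z}$, of full row rank at $\beta$ by $(*)$. Solving it matches $t+1$ periods, again continuously. By induction all $T$ periods are matched. For $\tilde\beta$ close to $\beta$, continuity keeps $\tilde H_x>0$ and $0<\tilde g_{t,z}<1$.

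*Step 2: $(*)$ holds in the three cases.* For $T=1$ it is vacuous. Otherwise $\beta\ne0$, and $1,q_0,q_1$ are independent on any three points, as Bonhomme et al. (2023) note. To check this, put $A=e^\alpha$ and $\kappa=e^\beta\neq1$. A relation $c+c_0q_0+c_1q_1=0$ becomes
$$c(1+A)(1+\kappa A)+c_0A(1+\kappa A)+c_1\kappa A(1+A)=0 .$$
A polynomial of degree at most two with three roots vanishes identically. Evaluating at $A=0,-1,-1/\kappa$ gives $c=c_0=c_1=0$.

For $t=1$, only one history ends in $z$, and its $w_h$ is positive. Hence $(*)$ always holds when $T=2$.

For $2\le t<T$, assign disjoint blocks of three support points to the $4^{t-1}$ histories ending in $z$. The determinant of the vectors in $(*)$, restricted to these points, is a polynomial in the feedback probabilities. To see that it is not the zero polynomial, evaluate it at the following deterministic feedback. On the block of $h$, for each $r<t$, set $X_{r+1}=x_{r+1}$ if $(X_r,Y_r)=(x_r,y_r)$, and set $X_{r+1}=1-x_{r+1}$ otherwise.

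Reading backward from $X_t=x_t$ shows that, on this block, $h$ is the only history ending in $z$ with positive probability. The matrix is therefore block diagonal with nonsingular $3\times3$ blocks. A nonzero polynomial vanishes only on a null set, and there are finitely many pairs $(t,z)$. So $(*)$ holds almost everywhere. ∎

### Proof of Proposition 3

Condition on $X_1=0$ and $\eta$. Put $g_y=G(1\mid0,y)$ and $b=(1-q_0)g_0+q_0g_1>0$. Then $E[X_2(1-Y_1)]=(1-q_0)g_0$ and $E[X_2Y_1]=q_0g_1$. Summing over $(Y_1,Y_2)=(0,1)$ and $(1,0)$ gives
$$
E[(1-X_2)X_3(Y_2-Y_1)]=q_0(1-q_0)\big[(1-g_0)g_1-(1-g_1)g_0\big]=q_0(1-q_0)(g_1-g_0).
$$
In each term of $U$ and $V$, the last outcome is drawn when the covariate equals one. That outcome is therefore one with probability $q_1$, and
$$
\begin{aligned}
E[U]&=q_1\big[(1-q_0)g_0+q_0(1-q_0)(g_1-g_0)\big]=b\,(1-q_0)\,q_1,\\
E[V]&=(1-q_1)\big[q_0g_1-q_0(1-q_0)(g_1-g_0)\big]=b\,q_0\,(1-q_1)>0 .
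\end{aligned}
$$
The logit form gives $(1-q_0)q_1=e^\beta q_0(1-q_1)$. Thus $E[U]=e^\beta E[V]$ for every $\eta$, and integrating over $\eta$ yields (3).

Replacing $X_t$ by $1-X_t$ gives a model of the same form, with slope $-\beta$ and individual effect $\alpha+\beta$. This covers $X_1=1$. ∎

### Proof of Proposition 4

Proposition 1 identifies $\rho$. Given $\eta$, the process $Z_t=(Y_{t-1},X_t)$ is a Markov chain on $n=2|\mathcal X|$ states with a strictly positive transition matrix $Q$. Write $f(y\mid z)=\sum_xQ(z,(y,x))$ for the probability of outcome $y$ in state $z$.

Fix $Z_1=(y_0,x_1)$ and two distinct values $\xi,\xi'\in\mathcal X$. Put $u=(1-y_0,\xi)$ and $v=(1-y_0,\xi')$. Choose a path $\gamma$ from $Z_1$ to $u$ that avoids $v$ and visits every other state exactly once. It has $n-2$ steps and probability $Q(\gamma)>0$.

Let $C$ be the adjugate of $I-Q$. Since $(I-Q)C=0$, each column of $C$ is fixed by $Q$. Considering its largest entry and using the positivity of $Q$ shows that the column is constant. Hence, for all $z$,
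$$C_{zv}=c:=\det(I-Q_{-v}),$$
where $Q_{-v}$ omits row and column $v$. The row sums of $Q_{-v}$ are below one, so $\det(I-\lambda Q_{-v})\ne0$ for $\lambda\in[0,1]$. It follows that $c>0$. For $y,y'\in\{0,1\}$ we now have
$$
Q(\gamma)\,c\,f(y\mid u)\,f(y'\mid v)=\sum_{x\in\mathcal X}Q(\gamma)\,Q(u,(y,x))\,C_{(y,x),v}\,f(y'\mid v). \tag{5}
$$

Expand each cofactor over permutations $\sigma$ of the states:
$$C_{zv}=\sum_{\sigma:\,\sigma(v)=z}\operatorname{sgn}(\sigma)\prod_{w\ne v}(I-Q)_{w,\sigma(w)} .$$
Up to sign, each resulting monomial is a product of at most $n-1$ transition probabilities. These transitions form a path from $z$ to $v$, empty if $z=v$, together with cycles that avoid $v$. Each cycle can be inserted into $\gamma$, because $\gamma$ visits every state other than $v$.

Each term on the right of (5) is thus, up to sign, the probability that the chain follows a given walk from $Z_1$ to $v$ and then produces outcome $y'$. The walk has at most $(n-2)+1+(n-1)=2n-2$ steps, so this event is observed when $T\ge2n-1=4|\mathcal X|-1$.

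The walks and signs do not depend on any parameter. The signed sum of their indicators is therefore a bounded statistic $M_{yy'}$ whose mean given $(Z_1,\eta)$ is the positive quantity (5). The logit form gives
$$f(0\mid u)f(1\mid v)=e^{\beta(\xi'-\xi)}f(1\mid u)f(0\mid v).$$
Integrating over $\eta$,
$$e^{\beta(\xi'-\xi)}=\frac{E[M_{01}\mid Z_1]}{E[M_{10}\mid Z_1]},$$
which identifies $\beta$. ∎
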